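\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{re}[teo]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{\bf Breakdown of Chaos for a Balls into Bins Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Repeated Balls-into-Bins process there are $L$ bins, and at every step each non-empty bin sends one ball to a uniformly chosen bin. Cancrini and Posta proved that this process propagates chaos on bounded time intervals. We determine how far in time this extends, for the law of a fixed number of bins at a single time. From i.i.d.\ loads with any fixed law, chaos lasts up to every time of order $L$. No longer time works for all laws: if $T_L/L$ is unbounded, there is a law for which, along a subsequence of sizes and at any time from $T_L$ on, the observed bins are all low or all high, each with probability tending to $1/2$. For i.i.d.\ loads with tail $x^{-\alpha}$, $0<\alpha<1$, chaos breaks down at times of order $L^{2/\alpha-1}$. We also characterize the i.i.d.\ initial states for which it never does. The proofs rest on a limit theorem for randomly sampled bins which is uniform in time, in the number of balls and in the initial configuration.
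\end{abstract}

\section{Introduction}
\label{sec:intro}

Take $L$ bins, each holding some number of balls, called its load. In one round every non-empty bin gives up one ball, and these balls are thrown into the bins independently and uniformly. This Markov chain is the \emph{Repeated Balls-into-Bins} (RBB) process of \cite{BCNPP}. It describes a closed network of queues served in parallel, and in general it is not reversible.

Cancrini and Posta \cite{CP1} proved \emph{propagation of chaos} for it. If the initial loads are exchangeable and asymptotically independent with law $\mu$, then on a bounded time interval finitely many bins behave, as $L\to+\infty$, like independent copies of a \emph{nonlinear process} started from $\mu$. No moment of $\mu$ is required. They also show that the nonlinear process converges to the equilibrium of an M/D/1 queue when $\mu$ has mean less than one and an exponential moment. In their Remark~3.2 they note that one expects chaos to survive the infinite time limit.

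In this paper we find how long chaos actually lasts. Our statements concern the law of a fixed number of bins at a single time, in total variation. Under the hypothesis of \cite{CP1} alone, no diverging time horizon is possible (Remark~\ref{re:fin}). For i.i.d.\ loads with a fixed law $\mu$ we prove the following.
\begin{itemize}
\item The nonlinear process describes the system up to time $CL$, for every $\mu$ and $C$. This is optimal. If $T_L/L$ is unbounded, there is a $\mu$ for which, along a subsequence of sizes, the events that different bins exceed a suitable level are asymptotically perfectly correlated at any time from $T_L$ on (Theorem~\ref{teo:lin}).
\item If $\mu((x,\infty))\sim x^{-\alpha}$ with $0<\alpha<1$, chaos breaks down exactly at times of order $L^{2/\alpha-1}$. The rescaled loads then converge to an explicit mixture of i.i.d.\ exponential variables (Theorem~\ref{teo:pow}).
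\item The nonlinear process describes the system at all times if and only if $\mu$ has finite mean. The bins are asymptotically independent at all times if and only if the truncated mean of $\mu$ is slowly varying, the trivial law $\delta_0$ aside (Theorem~\ref{teo:all}).
\end{itemize}

A familiar obstacle to uniform in time chaos is a phase transition, see \cite[Remark~2.2]{LL}. The obstacle here is different. A few very high bins drain into the others and come to fix their common density, and they are too few to obey a law of large numbers. We show that the randomness of the initial empirical measure is the only obstacle. If the nonlinear process is started from that measure instead of $\mu$, it approximates randomly sampled bins uniformly in time, in the number of balls and in the configuration (Theorem~\ref{teo:uni}). The same theorem gives the long time behavior of the nonlinear process from every initial law, including those of infinite mean.

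For the RBB process, a rate of convergence on bounded time intervals is obtained in \cite{CP2} under a first moment bound, and the mixing time is studied in \cite{CP3}. Los and Sauerwald \cite{LS} find the order of the maximum load and of the time averaged number of empty bins at large density. We use their quadratic potential, and \eqref{eq:drift} is a variant of their Lemma~4.3.

More is known for sequential updating, that is, for the reversible mean-field zero-range process. Graham \cite{Gr} studies the relaxation of its fluid limit, and Cao and Jabin \cite{CJ} prove uniform in time propagation of chaos at fixed density. The work closest to our method is that of Merle and Salez \cite{MS}, extended in \cite{HS}. At bounded density they show that the high sites dissolve slowly into a liquid phase which stays near equilibrium. We take this picture from them, and our effective density is the analogue of the solution of their dissolution equation. Their proof uses the entropy production of the reversible model. We need estimates at densities that grow arbitrarily fast with $L$, and we obtain them by coupling. A Brownian analogue of the nonlinear process is shown in \cite{BHJ} to converge to an exponential law under a second moment assumption. To our knowledge the time at which chaos breaks down has not been determined for any of these models.

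Section~\ref{sec:con} contains the definitions and some estimates. The uniform limit theorem is proved in Section~\ref{sec:uni}, and the results on the breakdown of chaos in Section~\ref{sec:break}.

\section{Construction and first estimates}
\label{sec:con}

We write $\|\cdot\|$ for the total variation distance and $\cL(X)$ for the law of $X$. For a vector $x$ indexed by the bins and a set $A$ of bins, put $\av{x}:=L^{-1}\sum_ix_i$ and $\av{x}_A:=L^{-1}\sum_{i\in A}x_i$. Operations on vectors are coordinatewise. Unless stated otherwise, $c$ and $C$ are positive absolute constants which may change from line to line.

Limits are taken along sequences in which the number $n$ of observed bins is fixed and the other parameters may vary. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability, and $a\ll b$ means $a=o(b)$. When proving a limit we pass freely to subsequences.

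\subsection{The Repeated Balls-into-Bins process}

Let $L\ge2$ and let the \emph{destinations} $U_{t,k}$, $t,k\ge1$, be i.i.d.\ uniform on $\{1,\dots,L\}$ and independent of $\eta(0)\in\integer_+^L$. Let $e(t):=\av{\ind(\eta(t)=0)}$ be the fraction of empty bins. The RBB process is defined by
\[
\eta_i(t+1):=(\eta_i(t)-1)^++B_i(t+1),\qquad
B_i(t+1):=\#\{k\le L(1-e(t)):U_{t+1,k}=i\}.
\]
We denote by $\cF_t$ the history up to time $t$. The construction is \emph{monotone}: if two processes use the same destinations and $\eta(0)\le\eta'(0)$, then $\eta(t)\le\eta'(t)$ for all $t$.

Put
\[
I_i(t):=\sum_{u<t}\ind(\eta_i(u)=0),\qquad S(t):=\sum_{u<t}e(u),\qquad M_i(t):=\sum_{u<t}\big(B_i(u+1)-1+e(u)\big).
\]
Then $S=\av I$, each $M_i$ is a martingale, and
\begin{equation}\label{eq:dec}
\eta_i(t)=\eta_i(0)+M_i(t)-S(t)+I_i(t).
\end{equation}
Let $M_i[v,u]:=\max_{v\le a\le b\le u}|M_i(b)-M_i(a)|$. The increments of $M_i$ have bounded conditional moments of every order, so Burkholder's inequality gives
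\begin{equation}\label{eq:bdg}
\EE\, M_i[v,u]^p\le C_p(u-v)^{p/2},\qquad p\ge1.
\end{equation}
Define $Y_i(t):=\max_{0\le v\le t}\{M_i(t)-M_i(v)-S(t)+S(v)\}$, so that $0\le Y_i(t)\le M_i[0,t]$. By considering the last time at which bin $i$ was empty, we get from \eqref{eq:dec}
\begin{gather}
\eta_i(0)+M_i(t)-S(t)\le\eta_i(t)\le\max\{\eta_i(0)+M_i(t)-S(t),\,1+Y_i(t)\},\label{eq:sk}\\
\eta_i(u)\le\eta_i(v)+1+M_i[v,u],\qquad v\le u.\label{eq:up}
\end{gather}
Next,
\begin{equation}\label{eq:sq}
\EE\big(\eta_i(t+1)^2-\eta_i(t)^2\,\big|\,\cF_t\big)=-2e(t)\eta_i(t)+\big(\ind(\eta_i(t)=0)-e(t)\big)^2+(1-e(t))\Big(1-\frac1L\Big).
\end{equation}
The average over $i$ of the last two terms is $1-e(t)^2-(1-e(t))/L$. Summing over time and using $S(t)\le t$, we obtain for a deterministic initial state $\xi$
\begin{equation}\label{eq:S}
(1+2\av{\xi})\,\EE S(t)\le 2t+\av{\xi^2}.
\end{equation}
The next lemma bounds $S$ from below.

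\begin{lemma}\label{le:drift}
Let $h\ge1$ and let $\sigma_h$ be the first time at which fewer than $L/2$ bins have load at most $h$. For any initial state and $0\le v\le u$,
\begin{gather}
\PP\big(S(u)-S(v)\le c(u-v)/h,\ \sigma_h\ge u\big)\le Ce^{-c(u-v)/h^2},\label{eq:drift}\\
\EE\big(Y_i(u)^2;\ \sigma_h\ge u\big)\le Ch^2,\label{eq:Y}\\
\EE\av{\eta(u)^2}\le C\big(1+\EE\av{\eta(0)^2}\big).\label{eq:m2}
\end{gather}
\end{lemma}

\begin{proof}
Let $H:=\lceil C_0h^2\rceil$ with $C_0\ge4$. Start from a configuration in which a set $G$ of at least $L/2$ bins have load at most $h$. We claim that $\PP(S(H)\ge h)\ge c$ if $C_0$ is a large enough absolute constant.

We may assume that this probability is at most $1/4$, so that $\EE S(H)\le H/2$. Then $\EE M_i(H)^2=(1-1/L)(H-\EE S(H))\in[H/4,H]$. Since $M_i(H)$ is centered, \eqref{eq:bdg} with $p=4$ and H\"older's inequality give $\EE M_i(H)^-\ge c\sqrt H$. Hence $Z:=\av{M(H)^-}_G$ satisfies $\EE Z\ge c\sqrt H$ and $\EE Z^2\le H$. By the Paley--Zygmund inequality $\PP(Z\ge c\sqrt H)\ge c$, with constants independent of $C_0$. By \eqref{eq:dec}, $I_i(H)\ge M_i(H)^--h$ for $i\in G$. So $S(H)\ge Z-h$, and the claim follows.

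Now place $k=\lfloor(u-v)/H\rfloor$ consecutive blocks of length $H$ in $[v,u]$. Call a block good if $S$ increases by at least $h$ on it, or if it starts at or after $\sigma_h$. By the Markov property the number of good blocks dominates a binomial variable with parameters $k$ and $c$. Chernoff's bound gives \eqref{eq:drift}.

For \eqref{eq:Y}, put $b:=\lceil h^2\rceil$ and, for $0\le k\le u/b$,
\[
O_k:=M_i[(u-(k+1)b)^+,u],\qquad E_k:=\{S(u)-S(u-kb)\le O_k,\ \sigma_h\ge u\}.
\]
Suppose that $\sigma_h\ge u$ and that the maximum defining $Y_i(u)$ is attained at $v$ with $kb\le u-v<(k+1)b$. Then $Y_i(u)\le O_k$, and $E_k$ occurs because $Y_i(u)\ge0$. By \eqref{eq:drift} and \eqref{eq:bdg} with $p=12$,
\[
\PP(E_k)\le Ce^{-ck}+\PP(O_k>ckh)\le C(k+1)^{-6}.
\]
The Cauchy--Schwarz inequality gives $\sum_k\EE(O_k^2;E_k)\le Ch^2\sum_k(k+1)^{-2}$, which proves \eqref{eq:Y}.

Finally, condition on $\eta(0)$ and take $h=1+2\av{\eta(0)}$, so that $\sigma_h=\infty$. By \eqref{eq:sk} we have $\eta_i(u)\le\eta_i(0)+1+Y_i(u)$, and \eqref{eq:m2} follows.
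\end{proof}

\subsection{The nonlinear process and the M/D/1 queue}

The nonlinear process takes values in $\integer_+$ and satisfies $\zeta(t+1)=(\zeta(t)-1)^++N_{t+1}$. Here $N_{t+1}$ is Poisson with mean $1-\bar e(t)$ and independent of the past, and $\bar e(t):=\PP(\zeta(t)=0)$. We write $\Phi_t(q)$ for the law of $\zeta(t)$ when $\zeta(0)\sim q$. Relations \eqref{eq:dec}--\eqref{eq:up} hold for $\zeta$, with $S$ replaced by $\bar S(t):=\sum_{u<t}\bar e(u)$ and $M$ by the compensated sum of the arrivals.

A sequence of initial states of the RBB process, with $L\to+\infty$, is \emph{$\mu$-chaotic} if each is exchangeable and $\cL(\eta_1(0),\dots,\eta_n(0))\to\mu^{\otimes n}$ for all $n$. In this case Theorem~3.1 of \cite{CP1} implies
\begin{equation}\label{eq:CP}
\big\|\cL(\eta_1(t),\dots,\eta_n(t))-\Phi_t(\mu)^{\otimes n}\big\|\to0\qquad\text{for fixed $n$ and $t$.}
\end{equation}

For $r\ge0$ let $\epsilon(r):=\sqrt{1+r^2}-r$. This function is strictly decreasing and $1$-Lipschitz. Its reciprocal is $2$-Lipschitz, and
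\begin{equation}\label{eq:eps}
1+r\le 1/\epsilon(r)=2r+\epsilon(r)\le1+2r.
\end{equation}
The M/D/1 queue with arrival rate $\rho$ follows the same recursion as $\zeta$, with arrivals of constant mean $\rho$. Let $\pi^r$ be its invariant law for $\rho=1-\epsilon(r)$. By \cite[Theorem~2.2 and Lemma~2.3]{CP1}, $\pi^r$ has mean $r$, $\pi^r(\{0\})=\epsilon(r)$, $\Phi_t(\pi^r)=\pi^r$, and
\[
\sum_k\pi^r(\{k\})(1+y)^k=\frac{(1-\rho)y}{(1+y)e^{-\rho y}-1}
=\Big(1-ry+\frac{\rho^2(3-\rho)y^2+O(|y|^3)}{6\epsilon(r)}\Big)^{-1}
\]
as $y\uparrow0$, uniformly in $r$. It follows that $\zeta^r\sim\pi^r$ satisfies
\begin{equation}\label{eq:pi}
\EE(\zeta^r)^2\le2r^2+r,\qquad\qquad \zeta^r/r\Rightarrow\mathrm{Exp}(1)\quad\text{as }r\to+\infty.
\end{equation}
The queue is monotone in its arrivals, so $\pi^r$ increases stochastically with $r$. Under the monotone coupling
\begin{equation}\label{eq:W1}
\EE|\zeta^r-\zeta^{r'}|=|r-r'|.
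\end{equation}

Our couplings will match the loads only up to an error which is small compared with their size. The next lemma turns such a bound into a total variation bound.

\begin{lemma}\label{le:smooth}
Let $R\to+\infty$ and $R^2=O(t)$. Let each of $X,X'$ be either the loads at time $t$ of $n$ bins of an exchangeable RBB process with $L\ge2n$, or $n$ independent copies of a nonlinear process at time $t$. Assume that $X-X'=o_P(R)$ under some coupling, and that $\PP(X_1\le a)\to0$ whenever $a=o(R)$. Then $\|\cL(X)-\cL(X')\|\to0$.
\end{lemma}

\begin{proof}
Choose integers $w,b$ with $1\ll w\ll\sqrt b\ll R$ and $X-X'=o_P(w)$. If $V$ is independent and uniform on $\{1,\dots,w\}^n$, then $\|\cL(X+V)-\cL(X'+V)\|\to0$. The assumption on $X_1$ passes to $X_1'$. So it suffices to prove that $\|\cL(X+y)-\cL(X)\|\to0$ uniformly in $y\in\{1,\dots,w\}^n$.

Consider the RBB case and let $v:=t-b$. If bin $1$ is empty at some time in $[v,t]$, then $X_1\le1+M_1[v,t]=O_P(\sqrt b)$ by \eqref{eq:up}. This event therefore has probability $o(1)$, and by exchangeability $\EE(S(t)-S(v))=o(b)$. Thus, with probability $1-o(1)$, each of the bins $1,\dots,2n$ stays non-empty in $[v,t]$ and receives at least $b/2$ balls in the last $b$ steps.

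Modify the process from time $v$ on by letting these $2n$ bins give up a ball at every step, allowing negative loads. This changes $X$ with probability $o(1)$. Condition on $\cF_v$ and on the later destinations, with the labels $k$ and $n+k$ identified for each $k\le n$. In the modified process this determines the number of balls thrown at each step. Hence it determines the total number $J_k$ received by the pair $\{k,n+k\}$. The loads of the bins $k\le n$ at time $t$ are then conditionally independent and distributed as $\eta_k(v)-b+\mathrm{Bin}(J_k,1/2)$. When all $J_k\ge b/2$, a shift by $y$ moves this law by at most $Cnw/\sqrt b=o(1)$.

In the nonlinear case the same argument shows that, with probability $1-o(1)$, $X_1$ equals $\zeta(v)-b$ plus an independent Poisson variable of mean $b-o(b)$. We conclude in the same way.
\end{proof}

Using \eqref{eq:W1} for bounded $r$, and \eqref{eq:pi}, \eqref{eq:W1} and Lemma~\ref{le:smooth} for $r\to+\infty$, we obtain
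\begin{equation}\label{eq:cont}
\frac{1+r'}{1+r}\to1\quad\Longrightarrow\quad\|\pi^r-\pi^{r'}\|\to0.
\end{equation}

\subsection{The effective density}

For a probability measure $q$ on $\integer_+$ and $x\ge0$, define the truncated mean $m_q$ and a time scale $\tau_q$ by
\[
m_q(x):=\sum_k(k\wedge x)\,q(\{k\})=\int_0^xq((y,\infty))\,dy,\qquad
\tau_q(x):=\int_0^x\frac{dy}{\epsilon(m_q(y))}.
\]
Both vanish at $0$; $m_q$ is concave, and $\tau_q$ is convex and strictly increasing. Put
\[
s_q(t):=\tau_q^{-1}(t),\qquad r_q(t):=m_q(s_q(t)),\qquad R_q(t):=1+r_q(t).
\]
We call $r_q(t)$ the \emph{effective density}. The idea is that when every high bin has lost $x$ balls, the other bins hold $m_q(x)$ balls on average. If they are in equilibrium, then $x$ grows at speed $\epsilon(m_q(x))$.

Write $s,r,R$ for these three quantities. By \eqref{eq:eps} and concavity, for $t>0$ and any $k\ge0$,
\begin{equation}\label{eq:sR}
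\frac{sR}2\le t\le2sR,\qquad R\le1+s,\qquad\frac{R^2}t\le\frac{2(1+k)}s+2q((k,\infty)).
\end{equation}
So, as $t\to+\infty$, $s\to+\infty$ uniformly in $q$, $r$ increases to the mean of $q$, and $R^2/t\to0$ uniformly on tight families of measures.

\begin{lemma}\label{le:stab}
Let $t>0$, $s:=s_\mu(t)$, $R:=R_\mu(t)$ and $\gamma:=R^{-1}\int_0^s|q((y,\infty))-\mu((y,\infty))|\,dy$. If $\gamma\le1/8$, then $|R_q(t)/R-1|\le10\gamma$. If $q$ is the empirical measure of $L$ independent samples of $\mu$, then
\begin{equation}\label{eq:gamma}
\EE\gamma\le\frac1R\sqrt{\frac{s\,m_\mu(s)}L}\le\frac1R\sqrt{\frac{2t}L}.
\end{equation}
If $\mu$ is supported in $[0,b]$, then $s$ can be replaced by $s\wedge b$ in \eqref{eq:gamma}.
\end{lemma}

\begin{proof}
We have $|m_q-m_\mu|\le\gamma R$ on $[0,s]$, so $|\tau_q(s)-t|\le2\gamma Rs\le4\gamma t$. Convexity of $\tau_q$ gives $|s_q(t)/s-1|\le8\gamma$. Concavity of $m_q$ then gives $|r_q(t)-m_q(s)|\le8\gamma m_q(s)\le9\gamma R$, which proves the first claim. For an empirical measure, the integrand in $\gamma$ has mean at most $\sqrt{\mu((y,\infty))/L}$. The other claims follow from the Cauchy--Schwarz inequality and \eqref{eq:sR}.
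\end{proof}

\section{Propagation of chaos from an arbitrary configuration}
\label{sec:uni}

For $\xi\in\integer_+^L$ let $q_\xi:=L^{-1}\sum_i\delta_{\xi_i}$. Start the RBB process from $\xi$, and let $P_n^\xi(t)$ be the law of the loads at time $t$ of $n$ bins sampled uniformly without replacement. Equivalently, start from a uniform permutation of $\xi$ and observe the first $n$ bins.

\begin{teo}\label{teo:uni}
\emph{(i)} For every $n$,
\[
\lim_{L\to+\infty}\ \sup_{\xi\in\integer_+^L}\ \sup_{t\in\integer_+}\big\|P_n^\xi(t)-\Phi_t(q_\xi)^{\otimes n}\big\|=0.
\]
\emph{(ii)} For every $\delta>0$ there is $K$ such that $\|\Phi_t(q)-\pi^{r_q(t)}\|\le\delta$ for all $q$ and $t$ with $t\ge KR_q(t)^2$. In particular, for every probability measure $\mu$ on $\integer_+$,
\[
\lim_{t\to+\infty}\big\|\Phi_t(\mu)-\pi^{r_\mu(t)}\big\|=0.
\]
\end{teo}

Thus $\Phi_t(\mu)\to\pi^r$ whenever $\mu$ has finite mean $r$, which removes the restriction $r<1$ and the exponential moment from \cite[Theorem~2.5]{CP1}. If the mean is infinite, then $\zeta(t)/r_\mu(t)\Rightarrow\mathrm{Exp}(1)$.

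We need three lemmas. The first is a synchronous coupling in the spirit of \cite{Sz}. A cancellation replaces Gronwall's lemma, so the time may grow arbitrarily fast with $L$.

Let $\zeta_1(0),\dots,\zeta_L(0)$ be independent, and let $q$ be the average of their laws. Let $\bar e,\bar S$ refer to the nonlinear process started from $q$. At step $u+1$ remove one ball from each non-empty bin of $\zeta$, and add balls at $U_{u+1,1},\dots,U_{u+1,W}$, where $W=W_{u+1}$ is an independent Poisson variable with mean $L(1-\bar e(u))$. The processes $\zeta_i$ are independent, and the average of the laws of the $\zeta_i(u)$ is $\Phi_u(q)$.

\begin{lemma}\label{le:short}
Let $\eta$ be the RBB process with $\eta(0)=\zeta(0)$ and the same destinations. If $L\to+\infty$, $T\ge1$, $\bar S(T)=O(\sqrt T)$ and $S(T)=O_P(\sqrt T)$, then $\av{|\eta(T)-\zeta(T)|}=o_P(\sqrt T)$.
\end{lemma}

\begin{proof}
Let $D:=\eta-\zeta$. At a given time $u$ put
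\[
a_i:=\ind(\eta_i=0)-\ind(\zeta_i=0),\qquad\beta_u:=\av{\ind(\zeta>0)}-W/L,\qquad y:=1-e(u)-W/L=\beta_u-\av a.
\]
The variable $\beta_u$ is centered with variance at most $2/L$. The next increment of $D_i$ is $a_i+b_i$, where $b_i$ is the difference of the arrivals. Given the past and $W$, $b_i$ has mean $y$ and second moment at most $|y|+y^2$. If $a_i\ne0$ then $D_ia_i\le-1$, so $2D_ia_i+a_i^2\le-|a_i|$. The conditional mean of the increment of $\av{D^2}$ is therefore at most
\[
-\av{|a|}+2(\av D+\av a)y+|y|+y^2\le2\av Dy+|\beta_u|+\beta_u^2.
\]
Averaging over $W$, we get for every stopping time $\sigma$
\begin{equation}\label{eq:D2}
\EE\av{D(T\wedge\sigma)^2}\le2\,\EE\sum_{u<T\wedge\sigma}|\av{D(u)}|\,\big(\bar e(u)+e(u)\big)+\frac{CT}{\sqrt L}.
\end{equation}

We claim that $\max_{u\le T}|\av{D(u)}|=o_P(\sqrt T)$. Let $\tilde M_i,\tilde I_i$ be the terms of \eqref{eq:dec} for $\zeta_i$. As $\eta$ conserves the number of balls,
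\[
\av{D(u)}=-\av{\tilde M(u)}+\bar S(u)-\av{\tilde I(u)}.
\]
By Doob's inequality the martingale term is $O_P(\sqrt{T/L})$, uniformly in $u\le T$. By \eqref{eq:dec} and \eqref{eq:up}, $0\le\tilde I_i(u)\le1+2\tilde M_i[0,T]+\bar S(T)$. Hence $\av{\tilde I(u)}$ has mean $\bar S(u)$ and variance $O(T/L)$. For fixed $k$, split $\{0,\dots,T\}$ into at most $k+1$ intervals on each of which $\bar S$ varies by at most $\bar S(T)/k$. Chebyshev's inequality at their endpoints and the monotonicity of $\av{\tilde I}$ give
\[
\max_{u\le T}|\av{\tilde I(u)}-\bar S(u)|\le\bar S(T)/k+o_P(\sqrt T).
\]
Since $k$ is arbitrary, the claim follows.

Let $\sigma$ be the first time at which $|\av D|>\theta^2\sqrt T$ or $S>\sqrt T/\theta$. If $\theta\to0$ slowly enough, then $\PP(\sigma\le T)\to0$. The right hand side of \eqref{eq:D2} is $O(\theta T+T/\sqrt L)=o(T)$, and the lemma follows.
\end{proof}

The second lemma says that the balls lying below height $h$ reach equilibrium in a time of order $h^2$. It is a quantitative form of the classical argument by annihilation of discrepancies, as in \cite{An}.

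\begin{lemma}\label{le:relax}
For every $\delta>0$ there are integers $K,L_0$ with the following property. Let $L\ge L_0$, $\eta(0)=\xi\in\integer_+^L$, let $h\ge1$ be an integer and $r:=\av{\xi\wedge h}$. Then $\eta(Kh^2)$ can be coupled with $\zeta\sim(\pi^r)^{\otimes L}$ so that
\[
\EE\av{(\zeta-\eta(Kh^2))^+}\le\delta h.
\]
\end{lemma}

\begin{proof}
By monotonicity we may assume $\xi\le h$. We may also assume $r\ge\delta h$, since otherwise any coupling works. Let $\zeta(0)\sim(\pi^r)^{\otimes L}$, and let $\eta'$ be the RBB process started from $\zeta(0)$ with the same destinations as $\eta$. Put $D:=\eta-\eta'$ and $\Delta:=\av{D^+}\wedge\av{D^-}$. Since $\av D$ is constant, $\Delta$, $\av{D^+}$ and $\av{D^-}$ have the same increments. At a given time let
\[
j_+:=\av{\ind(\eta>0=\eta')},\qquad j_-:=\av{\ind(\eta'>0=\eta)},\qquad p_\pm:=\av{\ind(\pm D>0)},
\]
and let $j:=j_+\vee j_-$ and $p:=p_+\wedge p_-$.

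Suppose $j_+\ge j_-$; the other case is symmetric. The removal of balls lowers $\av{D^\pm}$ by $j_\pm$, and leaves $D<0$ on a fraction at least $p_--j_-$ of the bins. Then $L(j_+-j_-)$ balls are thrown in $\eta$ only, and a given bin receives one of them with probability at least $(j_+-j_-)/2$. So $\Delta$ does not increase, and its conditional expected decrease is at least
\begin{equation}\label{eq:ann}
j_-+\tfrac12(p_--j_-)(j_+-j_-)\ge\tfrac12\,pj.
\end{equation}
Moreover $\av{|D(u+1)-D(u)|}\le2j(u)$, and $p\,\av{D^2}\ge\Delta^2$ by the Cauchy--Schwarz inequality.

Consider a block $[v,v+H]$ with $H=K_1h^2$. Let $\mathcal N$ be the set of bins of $\eta$ which are never empty during the block. Put
\[
Z:=\av{\eta(v)}_{\mathcal N},\qquad Q:=1+\max_{v\le u\le v+H}\av{D(u)^2}.
\]
By \eqref{eq:m2}, \eqref{eq:pi} and \eqref{eq:up}, we have $\EE\av{\eta(v)^2}\le Ch^2$ and $\EE Q\le CH$. If $i\in\mathcal N$, then $\eta_i(v)+M_i[v,v+H]\ge S(v+H)-S(v)$. Since $\sigma_{2h}=\infty$, \eqref{eq:drift} shows that the right hand side exceeds $cK_1h$ except with probability $Ce^{-cK_1}$. So $\EE|\mathcal N|/L\le C/\sqrt{K_1}$, and by the Cauchy--Schwarz inequality $\EE Z\le ChK_1^{-1/4}$. Fix an integer $K_1=K_1(\delta)$ such that $\EE Z\le\delta h/4$.

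If $i\notin\mathcal N$, then $D_i\le0$ at some time of the block. Hence
\[
2\sum_{u=v}^{v+H-1}j(u)\ge\av{D(v)^+}-Z\ge\Delta(v+H)-Z.
\]
Put $X:=(\Delta(v+H)-Z)^+$. Throughout the block $p\ge X^2/Q$. By \eqref{eq:ann} and H\"older's inequality,
\[
\EE\Delta(v)-\EE\Delta(v+H)\ge\frac14\,\EE\frac{X^3}Q\ge\frac{(\EE X)^3}{4\,\EE Q}.
\]
If $\EE\Delta(v+H)\ge\delta h/2$, this is at least $c\delta^3h/K_1$. As $\Delta(0)\le h$, there is an integer $K=K(\delta)$ such that $\EE\Delta(T)\le\delta h/2$ for $T:=Kh^2$. Since $\EE|\av D|\le Ch/\sqrt L$, we get
\[
\EE\av{(\eta'(T)-\eta(T))^+}\le\delta h/2+Ch/\sqrt L.
\]

It remains to compare $\eta'(T)$ with the vector $\zeta(T)\sim(\pi^r)^{\otimes L}$ of Lemma~\ref{le:short}. Keep $\delta$ fixed, and let $L\to+\infty$ with arbitrary $h$ and $r\in[\delta h,h]$. Then $\bar S(T)=\epsilon(r)T=O(h)$. Also $\av{\zeta(0)}\ge r/2$ with probability $1-o(1)$, and $\av{\zeta(0)^2}=O_P(h^2)$. So \eqref{eq:S}, applied given $\zeta(0)$, shows that the variable $S(T)$ of $\eta'$ is $O_P(h)$. Lemma~\ref{le:short} gives $\av{(\zeta(T)-\eta'(T))^+}=o_P(h)$. This quantity is at most $\av{\zeta(T)}$, which is $O(h)$ in $L^2$, so its mean is $o(h)$. The lemma follows.
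\end{proof}

The third lemma identifies the effective density.

\begin{lemma}\label{le:long}
Let $q=q_\xi$. If $L\to+\infty$ and $t/R_q(t)^2\to+\infty$, then $\|P_n^\xi(t)-(\pi^{r_q(t)})^{\otimes n}\|\to0$.
\end{lemma}

\begin{proof}
We drop the index $q$ and write $s,r,R$ for the values at time $t$. We may assume that $R$ is bounded or tends to infinity. By \eqref{eq:sR}, $x:=s/R\to+\infty$ and $t$ is of order $R^2x$. Put
\[
\ell:=Rx^{3/4},\qquad A:=\{i:\xi_i\le\ell\},\qquad\theta:=|A^c|/L.
\]
Then $\sqrt t\ll\ell\ll s$ and $\theta\le m(\ell)/\ell\le x^{-3/4}$. The slope of $m$ on $[\ell,\infty)$ is at most $\theta$.

\smallskip\noindent\emph{Step 1: the mass in $A$.}
By \eqref{eq:sk}, $|\eta_i(u)-(\xi_i-S(u))^+|\le1+M_i[0,t]$ for $u\le t$. Conservation of balls gives $\av{\eta(u)}=m(S(u))+\av{(\xi-S(u))^+}$. Subtracting the bins outside $A$, we get for all $u\le t$
\begin{equation}\label{eq:mass}
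\big|\av{\eta(u)}_A-m(S(u))-\av{(\xi-S(u))^+}_A\big|\le\Gamma:=\av{1+M[0,t]}_{A^c},
\end{equation}
and $\EE\Gamma\le C\theta\sqrt t=o(R)$. The term $\av{(\xi-S(u))^+}_A$ is at most $m(\ell)\le R$, and it vanishes once $S(u)\ge\ell$.

Let $\sigma$ be the first time at which $S>2s$ or $\av\eta_A>4R$. Since $m(2s)\le2R$,
\begin{equation}\label{eq:stop}
\PP\big(\sigma\le t,\ S(\sigma)\le2s\big)\le\PP(\Gamma>R)\to0.
\end{equation}
Before $\sigma$, the fraction of bins with load above $12R$ is at most $1/3+\theta\le1/2$. So $\sigma\le\sigma_{12R}$, and Lemma~\ref{le:drift} applies with $h=12R$.

\smallskip\noindent\emph{Step 2: local equilibrium.}
Fix $\delta\in(0,1)$. Let $h:=\lceil R/\delta\rceil$ and $T:=Kh^2$, where $K$ is given by Lemma~\ref{le:relax} for $\delta^2$. Note that $T=o(t)$. For $u\in[\delta t,t]$ put $v:=u-T$ and $G:=\{\sigma>v,\ S(v)\ge2\ell\}$. The estimates of this step hold far enough along the sequence, uniformly in $u$, with $C$ independent of $\delta$.

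By \eqref{eq:drift}, $\PP(\{\sigma>v\}\setminus G)\to0$. On $G$, \eqref{eq:sk} gives for $i\in A$
\[
(\eta_i(v)-h)^+\le(M_i[0,t]-\ell)^++(1+Y_i(v))^2/h.
\]
By \eqref{eq:bdg} and \eqref{eq:Y}, the mean of the right hand side on $G$ is at most $Ct^2/\ell^3+CR^2/h\le C\delta R$. The bins outside $A$ contribute at most $h\theta=o(R)$ to $\av{\eta(v)\wedge h}$. Together with \eqref{eq:mass} this gives
\[
\EE\big(|\av{\eta(v)\wedge h}-m(S(v))|;\,G\big)\le C\delta R.
\]
Apply Lemma~\ref{le:relax} from time $v$, and then \eqref{eq:W1}. We obtain a vector $\zeta$, with conditional law $(\pi^{m(S(v))})^{\otimes L}$ given $\cF_v$, such that $\EE(\av{(\zeta-\eta(u))^+};G)\le C\delta R$.

This one-sided bound becomes two-sided because the masses agree. Indeed
\[
\av{|\eta(u)-\zeta|}_A=\av{\eta(u)}_A-\av\zeta_A+2\av{(\zeta-\eta(u))^+}_A.
\]
On $G$ we have $\av{\eta(u)}_A\le m(S(u))+\Gamma$, and $\EE(|\av\zeta_A-m(S(v))|;G)\le CR(\theta+L^{-1/2})$. Hence there is a variable $\mathcal E\ge0$ with $\EE(\mathcal E;G)\le C\delta R$ such that, on $G$,
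\begin{equation}\label{eq:loc}
\av{|\eta(u)-\zeta|}_A\le m(S(u))-m(S(v))+\mathcal E.
\end{equation}

\smallskip\noindent\emph{Step 3: the empty bins.}
We show that
\begin{equation}\label{eq:rep}
\sum_{u<t\wedge\sigma}e(u)\,\big|e(u)-\epsilon(m(S(u)))\big|=o_P(t).
\end{equation}
If $R\to+\infty$, the sum is at most $2s+1=o(t)$. If $R$ is bounded, then so is $T$, and on $G$ we have $m(S(u))-m(S(v))\le\theta T\to0$. Also $|e(u)-\av{\ind(\zeta=0)}|\le\theta+\av{|\eta(u)-\zeta|}_A$. So \eqref{eq:loc} and Chebyshev's inequality for $\av{\ind(\zeta=0)}$ give
\[
\EE\big(|e(u)-\epsilon(m(S(u)))|;\,\sigma>u\big)\le C\delta R+o(1),\qquad u\in[\delta t,t].
\]
As $\delta$ is arbitrary, \eqref{eq:rep} follows.

\smallskip\noindent\emph{Step 4: the growth of $S$.}
Let $F(u):=\av{\eta(u)^2}_A$. We have $F(0)\le\ell R=o(t)$. By \eqref{eq:sk} and \eqref{eq:Y}, $\EE(F(u);\sigma\ge u)\le C\ell R=o(t)$, uniformly in $u$. By Jensen's inequality the increments of $F$ have conditional variance at most $C(F(u)+1)$. So the martingale part of $F$, stopped at $\sigma$, has variance $o(t^2)$ up to time $t$.

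Let $t'\le t$ be deterministic and $\kappa:=t'\wedge\sigma$. By \eqref{eq:sq},
\[
F(\kappa)=\kappa-\sum_{u<\kappa}e(u)\big[2\av{\eta(u)}_A+e(u)\big]+o_P(t).
\]
In the bracket, replace $\av{\eta(u)}_A$ by $m(S(u))$. By \eqref{eq:mass} the total error is at most $2(2s+1)\Gamma+2(\ell+1)R=o_P(t)$. Then replace $e(u)$ in the bracket by $\epsilon(m(S(u)))$, using \eqref{eq:rep}. By \eqref{eq:eps} the sum becomes $\sum_{u<\kappa}e(u)/\epsilon(m(S(u)))$. This is a Riemann sum for $\tau(S(\kappa))$, with mesh at most $1$ and a monotone integrand bounded by $CR$. Its error is at most $CR=o(t)$. Therefore
\begin{equation}\label{eq:clock}
\tau(S(\kappa))=\kappa-F(\kappa)+o_P(t).
\end{equation}
Take $t'=t$. Since $F\ge0$ and $\tau(2s)\ge2t$, \eqref{eq:clock} and \eqref{eq:stop} give $\PP(\sigma\le t)\to0$. So \eqref{eq:clock} reads $\tau(S(t'))=t'+o_P(t)$. If $t'/t\to1$, convexity of $\tau$ gives $S(t')/s\to1$ in probability, and concavity of $m$ gives $m(S(t'))=r+o_P(R)$.

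\smallskip\noindent\emph{Step 5: conclusion.}
Use \eqref{eq:loc} with $u=t$. By Step~4, $\PP(G)\to1$, and both $m(S(t))$ and $m(S(v))$ equal $r+o_P(R)$. Apply \eqref{eq:W1} once more and let $\delta\to0$ slowly. We obtain a coupling of $\eta(t)$ with $\zeta\sim(\pi^r)^{\otimes L}$ such that $\av{|\eta(t)-\zeta|}_A=o_P(R)$. As $\theta\to0$, the loads of $n$ sampled bins in the two vectors differ by $o_P(R)$. If $R$ is bounded, they coincide with probability $1-o(1)$. If $R\to+\infty$, we apply Lemma~\ref{le:smooth}, whose last hypothesis holds for $\pi^r$ by \eqref{eq:pi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:uni}]
(ii) By Lemma~\ref{le:long} there is $K$ such that $\|P_1^\xi(t)-\pi^{r_{q_\xi}(t)}\|\le\delta$ whenever $L\ge K$ and $t\ge KR_{q_\xi}(t)^2/2$. Fix $q$ and $t\ge KR_q(t)^2$, and take configurations with $L\to+\infty$ and $q_\xi\to q$. Their uniform permutations are $q$-chaotic, so $P_1^\xi(t)\to\Phi_t(q)$ by \eqref{eq:CP}. Lemma~\ref{le:stab} gives $r_{q_\xi}(t)\to r_q(t)$. This proves the first claim, and the second follows from \eqref{eq:sR}.

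(i) Take any sequence $(\xi,t)$ with $L\to+\infty$, and let $q=q_\xi$ and $s,r,R$ be as before. If $t/R^2\to+\infty$, the result follows from Lemma~\ref{le:long} and (ii). For $t=0$ it is the comparison between sampling with and without replacement. So we may assume $1\le t=O(R^2)$, and from now on the constants may depend on the sequence. By \eqref{eq:sR}, both $R$ and $s$ are of order $\sqrt t$.

Let $\hat\xi:=\xi\wedge\lceil s\rceil$, so that $\av{\hat\xi}\ge r$. Removing balls can only increase $S$. Thus \eqref{eq:S} for $\hat\xi$ gives
\[
\EE S(t)\le\frac{2t+\lceil s\rceil^2}{1+2r}=O(\sqrt t).
\]
This bound depends on $\xi$ only through $q$. Applying it to a growing number of copies of $\xi$ placed side by side, and using \eqref{eq:CP}, we see that it holds for $\bar S(t)$ too.

So Lemma~\ref{le:short} applies with $\zeta(0)=\xi$ and $T=t$. The law of $n$ coordinates of $\zeta(t)$ sampled without replacement is within $n^2/L$ of $\Phi_t(q)^{\otimes n}$. Hence $X\sim P_n^\xi(t)$ and $X'\sim\Phi_t(q)^{\otimes n}$ can be coupled with $X-X'=o_P(R)$. If $R$ is bounded we are done.

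If $R\to+\infty$, then by Lemma~\ref{le:smooth} it remains to show that $\PP(X_1\le a)\to0$ for $0\le a=o(R)$. By monotonicity we may start from $\hat\xi$. Choose an integer $h$ with $1+a\ll h\ll R$. Fix $\delta>0$ and $\Lambda\ge1$, let $K$ be given by Lemma~\ref{le:relax}, and put $v:=t-Kh^2$. Then
\[
\av{\eta(v)\wedge h}\ge\frac h{\Lambda R}\av{\eta(v)\wedge\Lambda R}\ge\frac h{\Lambda R}\Big(r-\frac{\av{\eta(v)^2}}{\Lambda R}\Big).
\]
By \eqref{eq:m2}, $\EE\av{\eta(v)^2}\le CR^2$. So the right hand side is at least $h/(3\Lambda)$, except with probability $C/\Lambda$. Lemma~\ref{le:relax}, applied from time $v$, and Markov's inequality give
\[
\PP(X_1\le a)\le\frac C\Lambda+\pi^{h/(3\Lambda)}\big([0,a+\sqrt\delta\,h]\big)+\sqrt\delta.
\]
By \eqref{eq:pi} the upper limit is at most $C/\Lambda+(3\Lambda+1)\sqrt\delta$. Let $\delta\to0$ and then $\Lambda\to+\infty$.
\end{proof}

\section{Breakdown of chaos for the RBB process}
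\label{sec:break}

We now prove the main results. Consider a $\mu$-chaotic sequence of initial states, and let $P_n^L(t):=\cL(\eta_1(t),\dots,\eta_n(t))$. We measure the distance from the nonlinear process, and from independence, by
\[
d_n^L(t):=\big\|P_n^L(t)-\Phi_t(\mu)^{\otimes n}\big\|,\qquad c_n^L(t):=\big\|P_n^L(t)-P_1^L(t)^{\otimes n}\big\|\le(n+1)\,d_n^L(t).
\]
By \eqref{eq:CP} both tend to $0$ for bounded $t$. To prove a uniform statement it is therefore enough to consider sequences $t=t_L\to+\infty$.

Let $q^L$ be the empirical measure of $\eta(0)$, and let $r_L(t):=r_{q^L}(t)$. Chaoticity implies that $q^L\to\mu$ in probability. So by \eqref{eq:sR}, $(1+r_L(t))^2/t\to0$ in probability when $t=t_L\to+\infty$. Exchangeability and Theorem~\ref{teo:uni} then give
\begin{equation}\label{eq:mix}
\big\|P_n^L(t)-\EE\big[(\pi^{r_L(t)})^{\otimes n}\big]\big\|\to0,\qquad\big\|\Phi_t(\mu)-\pi^{r_\mu(t)}\big\|\to0.
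\end{equation}
Chaos is thus equivalent to a law of large numbers for the effective density.

\begin{lemma}\label{le:crit}
Let the initial states be $\mu$-chaotic, $n\ge2$ and $t=t_L\to+\infty$. Then $c_n^L(t)\to0$ if and only if there are constants $x_L\ge0$ such that $(1+r_L(t))/(1+x_L)\to1$ in probability. Moreover $d_n^L(t)\to0$ if and only if this holds with $x_L=r_\mu(t)$.
\end{lemma}

\begin{proof}
Sufficiency follows from \eqref{eq:mix} and \eqref{eq:cont}.

Conversely assume $c_n^L(t)\to0$, and let $x_L$ be a median of $r_L(t)$. We may assume that $x_L$ is bounded, and then put $J:=\{0\}$, or that $x_L\to+\infty$, and then put $J:=[0,x_L]$. By \eqref{eq:mix} the variance of $\pi^{r_L(t)}(J)$ tends to $0$. As $r\mapsto\pi^r(J)$ is non-increasing, $\pi^{x_L}(J)$ is a median of this variable. So $\pi^{r_L(t)}(J)-\pi^{x_L}(J)\to0$ in probability.

In the first case $\pi^r(J)=\epsilon(r)$. In the second, $\pi^{\lambda x_L}(J)\to1-e^{-1/\lambda}$ for every $\lambda>0$. Both functions are strictly decreasing, so $(1+r_L(t))/(1+x_L)\to1$ in probability. If also $d_n^L(t)\to0$, then $\pi^{r_\mu(t)}(J)-\pi^{x_L}(J)\to0$, and the same argument gives $R_\mu(t)/(1+x_L)\to1$.
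\end{proof}

The first theorem shows that the time horizon valid for all i.i.d.\ initial states is exactly linear in $L$.

\begin{teo}\label{teo:lin}
Let the initial loads be i.i.d.\ with a law $\mu$ not depending on $L$.

\emph{(i)} For every $\mu$, $n$ and $K>0$, $\max_{t\le KL}d_n^L(t)\to0$.

\emph{(ii)} Let $\limsup_LT_L/L=+\infty$. There are a law $\mu$, sizes $L_k\to+\infty$ and levels $x_k$ such that, for $L=L_k$ and every $n$, uniformly in $t\ge T_L$,
\[
\PP\big(\eta_1(t)\le x_k,\dots,\eta_n(t)\le x_k\big)\to\frac12,\qquad
\PP\big(\eta_1(t)>x_k,\dots,\eta_n(t)>x_k\big)\to\frac12.
\]
In particular $c_n^L(t)\ge1-2^{1-n}-o(1)$ for these $L$ and $t$.
\end{teo}

\begin{proof}
(i) Let $t\to+\infty$ with $t\le KL$. By Lemmas~\ref{le:stab} and~\ref{le:crit}, it suffices to show that $\gamma\to0$ in probability for $q=q^L$. If $\mu$ has infinite mean, then $\EE\gamma\le\sqrt{2K}/R_\mu(t)\to0$ by \eqref{eq:gamma}. If $\mu$ has finite mean, then $\av{\eta(0)}$ converges to it in probability, and Scheff\'e's lemma gives
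\begin{equation}\label{eq:sch}
\gamma\le\int_0^\infty\big|q^L((y,\infty))-\mu((y,\infty))\big|\,dy\to0\quad\text{in probability.}
\end{equation}

(ii) Start from $y_0=L_0=1$. For $k\ge1$ put $x_k:=ky_{k-1}$ and $h_k:=kx_k$. Choose $L_k\ge2^kL_{k-1}$ with $T_{L_k}\ge4h_k^2L_k$, and put $y_k:=h_kL_k$. Define
\[
\mu(\{y_k\}):=\frac{\log2}{L_k},\qquad k\ge1,
\]
and give the remaining mass to $0$.

Let $L=L_k$ and $t\ge T_L$. Since $L\,\mu([y_k,\infty))\to\log2$, the event that all initial loads are at most $y_{k-1}$ has probability tending to $1/2$. On this event $r_L(t)\le y_{k-1}=x_k/k$.

On the complement some load is at least $y_k$, so $m_{q^L}(y_k)\ge h_k$. We claim that $r_L(t)\ge h_k=kx_k$. Otherwise $s_{q^L}(t)<y_k$, and \eqref{eq:sR} gives $t<2y_k(1+h_k)\le4h_k^2L_k$, a contradiction.

By Markov's inequality and \eqref{eq:pi}, $\pi^{r_L(t)}([0,x_k])$ tends uniformly to $1$ on the first event and to $0$ on the second. We conclude by \eqref{eq:mix}.
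\end{proof}

For power tails the breakdown occurs along the whole sequence of sizes, and we can describe it. Fix $\alpha\in(0,1)$, and let $(z_k)$ be the points of a Poisson process on $(0,\infty)$ with intensity $\alpha z^{-\alpha-1}dz$. Their sum is almost surely finite. For $\theta\in(0,+\infty]$ define
\[
\mathcal M(x):=\sum_k(z_k\wedge x),\qquad 2\int_0^{x_\theta}\mathcal M(y)\,dy=\theta,\qquad\mathcal R_\theta:=\mathcal M(x_\theta),
\]
with $x_\infty=+\infty$.

\begin{teo}\label{teo:pow}
Let the initial loads be i.i.d.\ with $\mu((x,\infty))\sim x^{-\alpha}$, $0<\alpha<1$.

\emph{(i)} If $T_L=o(L^{2/\alpha-1})$, then $\max_{t\le T_L}d_n^L(t)\to0$ for every $n$.

\emph{(ii)} If $t/L^{2/\alpha-1}\to\theta\in(0,+\infty]$, then
\[
L^{1-1/\alpha}\big(\eta_1(t),\dots,\eta_n(t)\big)\Rightarrow\mathcal R_\theta\,(E_1,\dots,E_n),
\]
where the $E_i$ are i.i.d.\ $\mathrm{Exp}(1)$ variables independent of $\mathcal R_\theta$. The variable $\mathcal R_\theta$ is not constant, and $\liminf_Lc_2^L(t)>0$.
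\end{teo}

\begin{proof}
(i) We have $m_\mu(x)\sim x^{1-\alpha}/(1-\alpha)$. By \eqref{eq:sR}, $R_\mu(t)$ is of order $t^{(1-\alpha)/(2-\alpha)}$. So \eqref{eq:gamma} gives $(\EE\gamma)^2=O(t^{\alpha/(2-\alpha)}/L)\to0$ for $t\le T_L$, and Lemmas~\ref{le:stab} and~\ref{le:crit} apply.

(ii) Let $a:=L^{1/\alpha}$ and
\[
\mathcal M_L(x):=\frac La\,m_{q^L}(ax)=\sum_i\Big(\frac{\eta_i(0)}a\wedge x\Big).
\]
For every $\delta>0$, the points $\eta_i(0)/a$ larger than $\delta$ converge in law to the points $z_k$ larger than $\delta$. The sum of the other points has mean at most $(L/a)m_\mu(\delta a)\to\delta^{1-\alpha}/(1-\alpha)$. Hence $\mathcal M_L\Rightarrow\mathcal M$ for the uniform norm on $[0,+\infty]$. By \eqref{eq:eps},
\[
\frac L{a^2}\,\tau_{q^L}(ax)=2\int_0^x\mathcal M_L(y)\,dy+O(xL/a),
\]
where $L/a\to0$ and $a^2/L=L^{2/\alpha-1}$. Since $\mathcal M>0$ on $(0,+\infty]$, we can invert this relation and obtain $(L/a)\,r_L(t)\Rightarrow\mathcal R_\theta>0$. The limit law now follows from \eqref{eq:mix} and \eqref{eq:pi}.

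We have $0<\mathcal R_\theta\le\sum_kz_k$, and this sum is smaller than any given positive number with positive probability. So $\mathcal R_\theta$ is not constant. By Lemma~\ref{le:crit}, $c_2^L(t)$ tends to $0$ along no subsequence.
\end{proof}

Finally we characterize the cases in which chaos never breaks down. We use the classical criterion for relative stability \cite[Theorem~8.8.1]{BGT}. For i.i.d.\ non-negative variables $X_i$ with law $\mu\ne\delta_0$, it states that there are constants $a_L$ with $(X_1+\dots+X_L)/a_L\to1$ in probability if and only if $m_\mu$ is slowly varying. The latter condition is equivalent to
\begin{equation}\label{eq:sv}
\lim_{x\to+\infty}\frac{x\,\mu((x,\infty))}{m_\mu(x)}=0.
\end{equation}

\begin{teo}\label{teo:all}
Let $n\ge2$.

\emph{(i)} For $\mu$-chaotic initial states, $\sup_td_n^L(t)\to0$ if and only if $\mu$ has finite mean and $\av{\eta(0)}$ converges to this mean in probability.

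\emph{(ii)} For i.i.d.\ initial loads with law $\mu\ne\delta_0$, $\sup_tc_n^L(t)\to0$ if and only if \eqref{eq:sv} holds.
\end{teo}

\begin{proof}
We first prove necessity. For fixed $L$ we have $r_L(t)=\av{\eta(0)}$ for all large $t$. Choose $t_L\to+\infty$ so large that this holds at time $t_L$ with probability $1-o(1)$.

In case (i), Lemma~\ref{le:crit} gives $(1+\av{\eta(0)})/R_\mu(t_L)\to1$ in probability. If the mean of $\mu$ were infinite, a larger choice of $t_L$ would make this ratio tend to $0$. So the mean is finite and $\av{\eta(0)}$ converges to it.

In case (ii), \eqref{eq:sv} is clear if the mean is finite. Otherwise $\av{\eta(0)}\to+\infty$ in probability, and Lemma~\ref{le:crit} gives $\av{\eta(0)}/(1+x_L)\to1$ in probability. The criterion for relative stability yields \eqref{eq:sv}.

Sufficiency in (i) follows from \eqref{eq:sch} and Lemmas~\ref{le:stab} and~\ref{le:crit}, because \eqref{eq:sch} only uses the convergence of $q^L$ and of its mean.

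For sufficiency in (ii), note that $x/m_\mu(x)$ is continuous, non-decreasing and unbounded. For fixed $\lambda>0$ and large $L$, choose $b$ with $b/m_\mu(b)=\lambda L$. Then $b\to+\infty$, and \eqref{eq:sv} gives $L\mu((b,\infty))\to0$. Letting $\lambda\to0$ slowly and rounding up, we find integers $b=b_L$ with
\[
L\,\mu((b,\infty))\to0,\qquad\frac b{L\,m_\mu(b)}\to0.
\]
Let $\mu'$ be the law of $\eta_1(0)\wedge b$, and let $q'$ be the empirical measure of $\eta(0)\wedge b$. Then $q'=q^L$ with probability $1-o(1)$. Apply Lemma~\ref{le:stab} to $\mu'$ and $q'$, and put $s':=s_{\mu'}(t)\wedge b$. Since $R_{\mu'}(t)\ge m_\mu(s')$,
\[
(\EE\gamma)^2\le\frac{s'}{L\,m_\mu(s')}\le\frac b{L\,m_\mu(b)}\to0,
\]
uniformly in $t\ge1$. So Lemma~\ref{le:crit} applies with $x_L=r_{\mu'}(t)$.
\end{proof}

For example, take i.i.d.\ loads with $\mu((x,\infty))\sim1/x$. The bins remain asymptotically independent at all times, but at large times their law is not that of the nonlinear process started from $\mu$.

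\begin{re}\label{re:fin}
Independence cannot be weakened to chaoticity in Theorem~\ref{teo:lin}(i), even with exactly $L$ balls. Let $t=t_L\to+\infty$ with $t=o(L)$. With probability $1/2$ put all the balls in one bin. Otherwise arrange them in piles of height $\lfloor\sqrt t\rfloor$, one pile being possibly lower. Then permute the bins uniformly. These states are $\delta_0$-chaotic. In the first case $r_L(t)\le t/L\to0$. In the second, \eqref{eq:sR} gives $s_{q^L}(t)\ge t/4$, so $r_L(t)=1$ for large $L$. By \eqref{eq:mix},
\[
P_n^L(t)\to\tfrac12\,\delta_0^{\otimes n}+\tfrac12\,(\pi^1)^{\otimes n}.
\]
So Theorem~3.1 of \cite{CP1} extends to no diverging time horizon under its own hypothesis.

The stationary measure with a fixed number $N$ of balls is nevertheless chaotic, as expected in \cite[Remark~3.2]{CP1}. Letting $t\to+\infty$ before $L$ in Theorem~\ref{teo:uni} shows that its marginal on $n$ bins is within $o(1)$ of $(\pi^{N/L})^{\otimes n}$ in total variation, uniformly in $N$.
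\end{re}

\end{document}
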